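# The Minimax Rate of Rank Testing with Missing Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent-variable causal discovery asks whether an $a\times b$ cross-covariance block has rank at most $r$. Existing tests for incomplete data are analysed at a fixed covariance, which leaves open how small a violation can be detected uniformly. We answer this question for data missing completely at random. Let $a\ge b$, and let each cross pair be observed in about $n\ge\sqrt{ab}$ rows. For $r\le b/2$, the smallest detectable squared Frobenius distance from the null has order
$$\frac{\sqrt{ab}}{n}\cdot\frac{r+1}{\log^2(r+2)},$$
however the missingness indicators depend on one another. We give a formula for all ranks and sample sizes. It is sharp up to constants except in one regime, where a logarithmic gap remains. The rate is attained by counting zero singular values with an unbiased polynomial statistic, whose finite-sample validity does not require Gaussianity.

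## 1 Introduction and Related Work

In a linear causal model, the generic rank of a cross-covariance block is the size of the smallest trek-separating set (Sullivant et al., 2010). Rank tests therefore let discovery algorithms count hidden variables (Dong et al., 2024). The usual statistic is a weighted distance from the estimated block to the matrices of rank at most $r$ (Anderson, 1951; Cragg & Donald, 1997).

Anonymous (2027) extends this statistic to incomplete data. The resulting test, MART, is calibrated asymptotically at nulls of rank exactly $r$, and it beats test-wise deletion along one family of local alternatives. That work does not determine how much power the incomplete rows contain. To our knowledge, the sharp dependence on $r$ is unknown even for complete data.

The difficulty is that the null permits $r$ singular values at the noise level, and these can conceal a violation. Our contributions are the following.

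- We determine the minimax separation (Theorem 3). For complete data, or co-observation probabilities bounded away from zero, the result is sharp for all dimensions, ranks and sample sizes.
- We construct the POlynomial Rank Test (PORT), which has finite-sample level under a fourth-moment condition (Theorem 2).
- We show that the usual distance statistic loses a factor of order $\log^2 r$, even when its Gaussian working model is exact (Proposition 1).

The closest results concern sparsity testing (Carpentier & Verzelen, 2019) and Schatten-norm estimation (Thépaut & Verzelen, 2024). Appendix E discusses them and credits the techniques we use.

## 2 Preliminaries

### 2.1 Problem Setting

Let $X$ be centered with covariance $\Sigma$, and let $A,B$ be sets of variables of sizes $a\ge b$. Write $\Theta=\Sigma_{A,B}$, with singular values $\sigma_1\ge\dots\ge\sigma_b$. For $0\le r<b$, we test
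$$\mathcal H_0:\operatorname{rank}\Theta\le r\qquad\text{against}\qquad\mathcal H_1:\ \rho_r^2(\Theta):=\sum_{j>r}\sigma_j^2\ge\rho^2 .$$
There are $N$ independent rows. The entry $X_{ti}$ is observed when $R_{ti}=1$.

**Assumption 1 (MCAR).** The masks are i.i.d. across rows and independent of the data, and $q_{ij}:=\mathbb P(R_iR_j=1)\ge q>0$ for $i\in A$, $j\in B$.

**Assumption 2 (Scale and fourth moments).** $\|\Sigma\|\le1$, and $\operatorname{Var}(X_A^\top MX_B)\le v\|M\|_F^2$ for every matrix $M$.

Given $\|\Sigma\|\le 1$, Gaussian data satisfy Assumption 2 with $v=2$. A linear causal model with independent noises of kurtosis at most $\gamma$ satisfies it with $v=\max(2,\gamma-1)$.

**Notation.** The norm $\|\cdot\|$ is the operator norm, and $\top$ never conjugates. Put
$$n=Nq,\quad \tau^2=\frac{\sqrt{ab}}n,\quad m=\min(r+1,b-r),\quad \Lambda=\log(e(r+1)),\quad \ell=\log\frac{e(r+1)}m,$$
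$$\Phi=\min\Big\{b-r,\ \ \tau^2+m\min\Big(1,\frac{\ell\log(1+\tau)}{\Lambda}\Big)^2\Big\}.\tag{1}$$
For $\tau\le1$, this simplifies to $\Phi\asymp\tau^2m\ell^2/\Lambda^2$. Fix $\alpha\in(0,1/4]$. Constants, including those implicit in $\lesssim$, depend only on $\alpha$, $v$ and the parameter $\kappa$ of Theorem 3.

### 2.2 Why Separation Matters in Causal Discovery

A discovery algorithm treats a non-rejection as evidence of a bottleneck. That inference needs a power guarantee valid for all strengths of the first $r$ directions, since these strengths are unknown. The chi-square approximation suggests that $\rho^2\asymp\sqrt{(a-r)(b-r)}/n$ suffices. However, it presumes that those directions are well estimated.

### 2.3 Existing Rank Tests and the Weak-Direction Problem

After whitening, MART's working model is $Y=\Theta+G/\sqrt n$, where $G$ has independent standard normal entries. The statistic is $T=n\rho_r^2(Y)$. Its level-$0.05$ critical value exceeds $(a-r)(b-r)$.

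**Proposition 1 (Blind spot of the distance statistic).** *In this model, let $1\le r\le b/8$. Some $\Theta$ with $\rho_r^2(\Theta)\ge r\tau^2/10$ satisfies $\mathbb P\{T\ge(a-r)(b-r)\}\le16/r^2$.*

The rank-$r$ fit removes the largest noise directions, which outweighs the signal left in the residual. Appendix A gives the proof.

## 3 PORT: Polynomial Rank Test

### 3.1 Counting Zero Singular Values

For odd $D\ge3$ and an integer $h\ge1$, define
$$p(2\sin\theta)=\Big(\frac{\sin D\theta}{D\sin\theta}\Big)^{2h},\qquad F(\Theta)=\sum_{j=1}^bp(\sigma_j).$$
Here $p$ is an even polynomial of degree less than $k:=2hD$, so $F$ is a polynomial in the entries of $\Theta$. Since $p\ge0$ and $p(0)=1$, every null matrix satisfies $F(\Theta)\ge b-r$.

### 3.2 From Pairwise Covariances to an Unbiased Count

Form $k$ batches of $\lfloor N/k\rfloor$ rows. Let $Y_u$ be the pairwise covariance estimate from batch $u$: its $(i,j)$ entry averages $X_{ti}X_{tj}$ over the rows that contain both variables. With $(k)_j=k!/(k-j)!$, set
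$$\widehat F=\sum_{j=0}^k\frac1{(k)_j}\sum_{I\subseteq[k],\,|I|=j}\nabla^jF(0)[Y_u:u\in I].\tag2$$
The *count condition* holds if every cross pair is observed at least $n/(4k)$ times in every batch.

**Theorem 1 (Dimension-free variance).** *Suppose Assumptions 1 and 2 hold and $K:=k\log(1+\tau)\le b$. Conditionally on any masks satisfying the count condition,*
$$\mathbb E\widehat F=F(\Theta),\qquad\operatorname{sd}(\widehat F)\le C_1Ke^{C_1K}.$$

We can therefore take $K$ to be a small multiple of $\log r$ while keeping the error far below $r$. For $\tau\le1$, the polynomial then resolves singular values of size $\tau/\log r$.

### 3.3 Finite-Sample Level and Power

Fix a sufficiently small $c_0$ and a sufficiently large $C_2$. PORT rejects if any of three components rejects.

1. **Fine count.** Take $h=1+\lceil\log((r+1)/m)\rceil$ and the largest odd $D$ with $K\le c_0\Lambda$. Reject if $\widehat F<b-r-t_K$, where $t_K=\sqrt{3/\alpha}\,C_1Ke^{C_1K}$.
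2. **Coarse count.** Use the same rule with $h=\lceil2\Lambda\rceil$ and the largest odd $D$ with $K\le c_0$.
3. **Quadratic statistic.** Use two batches, and keep the pairs observed at least $n/8$ times in both. Reject if $\sum_{\text{kept}}Y_{1,ij}Y_{2,ij}>r+C_2(\tau+\tau^2)$.

A count is skipped if $D<3$ or its count condition fails. The test uses $q$ and $v$, but no other knowledge of the data or mask distribution.

**Theorem 2 (Level and power).** *Under Assumptions 1 and 2, PORT has level $\alpha$ on all of $\mathcal H_0$. Its power is at least $1-\alpha$ when $\rho_r^2(\Theta)\ge C\Lambda^2\Phi$. If $b-r\ge\sqrt{r+1}$, then $\rho_r^2(\Theta)\ge C\Phi$ suffices.*

### 3.4 Minimax Optimality

Fix the mask law. Let $\rho_*$ be the infimum of those $\rho$ for which some test has both errors at most $\alpha$, uniformly over centered Gaussian laws with $\|\Sigma\|\le1$. An empty alternative has error zero.

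**Theorem 3 (Minimax separation).** *Let $A,B$ be disjoint and $\kappa\ge1$. Consider any MCAR law with $q\le q_{ij}\le\kappa q$ for all cross pairs. For all $a\ge b>r\ge0$ and $N\ge1$,*
$$c\,\Phi/\ell^2\le\rho_*^2\le C\,\Phi .$$
*If at least one of $(b-r)/b$, $b/a$ and $q$ is at least $1/\kappa$, then*
$$\rho_*^2\asymp\Phi .$$

The lower bounds use only covariances with spectrum in $[1/2,1]$. Appendices B–D prove the three theorems.

## 4 Consequences

**The chi-square approximation is optimistic.** For $a=b\le n$, the squared separations have the following orders.

| Tested rank | Chi-square prediction | Minimax value |
|---|---|---|
| $0$ | $b/n$ | $b/n$ |
| $b/2$ | $b/n$ | $b^2/(n\log^2b)$ |
| $b-1$ | $1/n$ | $b/n$ |

**One effective sample size determines the rate.** Anonymous (2027) shows that a scalar correction generally cannot calibrate a plug-in test. In the sharp regimes of Theorem 3, the optimal rate nevertheless depends on the masks only through $Nq$. If entries are observed independently with probability $\pi$, this count is $N\pi^2$. Test-wise deletion replaces it by $N\pi^{a+b}$.

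**Rank can be tested with fewer rows than the rank.** Take complete data, $a=b$, $r=\lfloor b/4\rfloor$ and $\rho^2=\epsilon b$, with $\epsilon$ small and fixed. For large $b$, the required sample size lies between $b^{1-C\sqrt\epsilon}$ and $b^{1-c\sqrt\epsilon}$. At these sizes the sample block has rank below $r$, so its distance from the null is identically zero.

## 5 Conclusion

We determined the detection boundary for rank constraints under MCAR. The logarithmic gap remains open when $(b-r)/b$, $b/a$ and $q$ all vanish. Our analysis assumes known means and a scale bound, and its constants are not tuned for practice. Dynamic programming over subsets evaluates (2) with $2^k\operatorname{poly}(k)$ matrix products. This is polynomial time when $\tau\ge1$, but we do not give an efficient implementation for small $\tau$.

## A The Distance Statistic

Throughout the appendices, we use the standard concentration inequalities and sphere-net arguments in Vershynin (2018).

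*Proof of Proposition 1.* Rescale to $n=1$. Give $\Theta$ equal singular values, with $\|\Theta\|_F^2=r\sqrt{ab}/8$. Then $\rho_r^2\ge7r\sqrt{ab}/64$.

The function $\psi(M)=\sum_{j\le r}\sigma_j^2(M)$ is convex and even, so $\mathbb E\psi(\Theta+G)\ge\mathbb E\psi(G)$. The singular values of $G$ have the same law as those of an upper bidiagonal matrix with independent entries $\chi_{a-j+1}$ at $(j,j)$ and $\chi_{b-j}$ at $(j,j+1)$ (Dumitriu & Edelman, 2002).

Multiply that matrix on the left by the orthonormal rows $(e_{2j-1}+e_{2j})^\top/\sqrt2$, $j\le r$. Since $\mathbb E\chi_d\ge\sqrt{d-1}$,
$$\mathbb E\psi(G)\ge\sum_{j\le r}\Big(a+b-4j+2+\sqrt{(a-2j)(b-2j)}\Big)\ge r(a+b)-2r^2+\tfrac34r\sqrt{ab}.$$
Hence $\mathbb ET\le(a-r)(b-r)-r\sqrt{ab}/2$. As $\sqrt T$ is 1-Lipschitz in $G$, the Gaussian Poincaré inequality gives $\operatorname{Var}T\le4\mathbb ET\le4ab$. Chebyshev's inequality finishes the proof. ∎

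## B Variance of the Polynomial Count

Write $T_j,U_j$ for the Chebyshev polynomials of the first and second kinds.

**Lemma 1.** *The polynomial $p$ is a convex combination of the polynomials $\pm T_j(\sigma/2)$ with $j\le k$ even. For an absolute $c_*>0$,*
$$p(\sigma)\le(1+c_*D^2\sigma^2)^{-h}\qquad(0\le\sigma\le1).$$

*Proof.* The function $S=\sin(D\theta)/(D\sin\theta)$ is the average of $e^{2\mathrm ij\theta}$ over $|j|\le(D-1)/2$. Thus $S^{2h}$ is a convex combination of the functions $\cos(2j\theta)=(-1)^jT_{2j}(\sin\theta)$.

For the bound, take $0\le\theta\le\pi/6$. If $D\sin\theta\ge2$, use $S^2\le(D\sin\theta)^{-2}$. Otherwise $D\theta\le2\pi/3$, and
$$1-S^2=2D^{-2}\sum_{j,j'}\sin^2((j-j')\theta)\gtrsim D^2\theta^2.\qquad∎$$

*Proof of Theorem 1.* **Step 1: comparison with complex Gaussian noise.** Given the masks, the $Y_u$ are independent with mean $\Theta$, so (2) is unbiased. If $N_{ij}$ are the counts in batch $u$, Assumption 2 gives
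$$\operatorname{Var}\langle M,Y_u\rangle\le v\sum_{ij}M_{ij}^2/N_{ij}\le(4vk/n)\|M\|_F^2.\tag3$$

Expression (2) is the unique symmetric multi-affine function of $k$ arguments that equals $F$ on the diagonal. It is therefore unchanged if $0$ is replaced by $\Theta$ and each $Y_u$ by $Y_u-\Theta$. In that form its terms are orthogonal. Put $s=4ev/n$. Using (3) and $(k)_j\ge(k/e)^j$,
$$\operatorname{Var}\widehat F\le\sum_{j\ge1}\frac{s^j}{j!}\|\nabla^jF(\Theta)\|_F^2\le s\,\mathbb E\|\nabla F(\Theta+W)\|_F^2.\tag4$$
Here $W$ has independent circular complex Gaussian entries with $\mathbb E|W_{ij}|^2=s$. The last inequality follows by Taylor-expanding $\nabla F$, because distinct monomials in $W$ are orthogonal and $\mathbb E|W_{ij}|^{2l}=l!\,s^l$.

By Lemma 1, it suffices to bound the gradient for $F(M)=\operatorname{tr}g(M^\top M)$, where $g(4x^2)=T_j(x)$ and $2\le j\le k$ is even.

**Step 2: compressing the long side.** By real orthogonal invariance, assume that $\Theta$ vanishes below its top $b\times b$ block $\Theta_1$. Split $W$ accordingly into $W_1,W_2$. Takagi's factorization of a complex symmetric matrix gives a $b\times b$ matrix $Z$ with
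$$Z^\top Z=W_2^\top W_2,\qquad\|Z\|^2=\|W_2^\top W_2\|.$$
Let $M=\Theta+W$, and let $\widetilde M$ stack $\Theta_1+W_1$ above $Z$. Then $\widetilde M^\top\widetilde M=M^\top M$.

For a real unit vector $x$, the quantity $x^\top W_2^\top W_2x$ is a sum of at most $a$ independent *centered* subexponential variables of scale $s$. Apply Bernstein's inequality and a net to its real and imaginary parts. This gives
$$\|Z\|^2\le Cs\big(\sqrt{a(b+t)}+b+t\big)$$
with probability at least $1-2e^{-t}$. Also $\|W_1\|^2\le Cs(b+t)$ with that probability. Thus $\xi=\|W_1\|+\|Z\|$ satisfies
$$\mathbb P\{\xi>C\tau\sqrt{1+t/b}\}\le4e^{-t}.\tag5$$

**Step 3: perturbing Chebyshev polynomials.** Write
$$J=\tfrac12\begin{pmatrix}0&\widetilde M\\\widetilde M^\top&0\end{pmatrix}=H+E,$$
where $H$ is real symmetric, $\|H\|\le1/2$ and $\|E\|\le\xi/2$. We have $\|U_l(H)\|\le2$ for all $l$. The generating function $(1-2tx+t^2)^{-1}$ and the resolvent identity give
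$$U_l(J)=U_l(H)+2\sum_{i<l}U_{l-1-i}(H)\,E\,U_i(J).$$
Induction yields $\|U_l(J)\|\le2(1+2\xi)^l$.

Now $\nabla F(M)=2Mg'(M^\top M)$. Its top $b$ rows form a submatrix of $(j/2)U_{j-1}(J)$. For the remaining rows, use
$$g'(4x^2)=\tfrac j4\big(U_{j-2}(x)-U_{j-4}(x)+\dots\pm U_0(x)\big)$$
and $4J^2=\operatorname{diag}(\widetilde M\widetilde M^\top,M^\top M)$. Together these give
$$\|\nabla F(M)\|_F\le\big(k\sqrt b+k^2\|W_2\|_F\big)(1+2\xi)^k.$$

**Step 4: integration.** Outside the event in (5), Bernoulli's inequality and $K\le b$ give
$$(1+2\xi)^{4k}\le e^{CK\sqrt{1+t/b}}\le e^{C'K+t/2}.$$
Hence $\mathbb E(1+2\xi)^{4k}\le Ce^{CK}$. By (4) and Cauchy–Schwarz,
$$\operatorname{Var}\widehat F\le C(k^2\tau^2+k^4\tau^4)e^{CK}.$$
Finally, $k\tau\le e^K-1\le\min(K,1)e^K$. ∎

## C Upper Bounds

*Proof of Theorem 2.* **Step 1: level.** Since $\Lambda\le b$, Theorem 1 and Chebyshev's inequality give each count level $\alpha/3$.

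The quadratic statistic has conditional mean $\sum_{\text{kept}}\Theta_{ij}^2$, which is at most $r$ under the null. By (3) and $\|\Theta\|_F^2\le b$, its conditional variance is at most $C(b/n+ab/n^2)\le C(\tau^2+\tau^4)$. It therefore also has level $\alpha/3$.

**Step 2: the count condition.** Suppose a count has $D\ge3$, so that $k\ge6$.

- If $\tau\le1$, then $n\ge\sqrt{ab}$ and $6\le k\le2c_0\Lambda/\tau\le4c_0\sqrt n$.
- If $\tau>1$, then $6\le k\le2c_0\log(eb)$ and $\tau^2\le(eb)^{c_0/3}$.

In either case, small $c_0$ makes $n$ as large as desired, with $k\le\sqrt n$ and $ab\le n^3$. By Chernoff's bound, the count condition fails with probability at most $abk\,e^{-n/(16k)}\le\alpha/2$. A count thus has power $1-\alpha$ once
$$\Delta:=b-r-F(\Theta)\ge2t_K.$$

Put $u=c_*D^2\sigma_{r+1}^2$ and $U=c_*D^2\rho_r^2$. Lemma 1 gives
$$\Delta=\sum_{j>r}(1-p(\sigma_j))-\sum_{j\le r}p(\sigma_j)\ge\frac U{1+u}-\frac r{(1+u)^h}.\tag6$$

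**Step 3: one large violating direction.** Suppose $\sigma_{r+1}\ge C_3\tau\Lambda$ with $C_3$ large. Since $\sigma_{r+1}\le1$, the coarse count has $D\ge3$ and $D\gtrsim1/(\tau\Lambda)$. Hence $U\ge u\ge2$, and (6) gives $\Delta\ge1/2$. This exceeds $2t_K$ for small $c_0$.

If $m<\sqrt{r+1}$, then $m=b-r$, $\ell\ge\Lambda/2$ and $\Phi\gtrsim m\min(1,\tau)^2$. Since $1\ge\sigma_{r+1}^2\ge\rho_r^2/m$, Step 3 proves the theorem in that case. From now on, assume
$$m\ge\sqrt{r+1},\qquad\sigma_{r+1}\le C_3\Lambda\min(1,\tau),\qquad\rho_r^2\ge C_*\Phi,$$
where the large constant $C_*$ is chosen last.

**Step 4: the fine count has $D\ge3$.** Then $D\asymp\Lambda/(\ell\log(1+\tau))$, so $U\ge cC_*m\ge2m$.

We claim that $r(1+u)^{1-h}\le m$. This is immediate if $m=r+1$. If $m=b-r$, then $u\ge U/m\ge2$, and the claim follows from the choice of $h$. Now (6) yields
$$\Delta\ge\frac U{2(1+u)}\ge\frac14\min\Big(U,\frac{\rho_r^2}{\sigma_{r+1}^2}\Big)\ge\frac{cC_*m}{\Lambda^4}\ge c'C_*(r+1)^{1/4}.$$
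For small $c_0$ we have $t_K\le C(r+1)^{1/8}$, so $\Delta\ge2t_K$.

**Step 5: the fine count has $D<3$.** Now $\Phi\gtrsim\min(b-r,\tau^2+m)$. Since $\rho_r^2\le b-r$, we must have $m=r+1$, $\rho_r^2\ge cC_*(\tau^2+r+1)$ and $n\ge cC_*$.

The quadratic statistic drops each pair with probability at most $2e^{-n/32}$. By Markov's inequality, its conditional mean is at least $\rho_r^2/2$ with probability at least $1-4e^{-n/32}$. The variance bound of Step 1 completes the proof. ∎

*Proof of the upper bound in Theorem 3.* Only $m<\sqrt{r+1}$ remains. As in Step 3, it suffices to detect $\sigma_{r+1}\ge C\tau$ when $\tau$ is below a small constant.

Use two batches and condition on their count condition, which holds with probability at least $1-\alpha/2$. Let $E_u=Y_u-\Theta$. We claim that every fixed $d\times a$ matrix $P$ with $d\ge b$ satisfies
$$\mathbb E\|PE_u\|\le C\|P\|\sqrt{d/n}.\tag7$$

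Let $X'$ be an independent copy of the batch, and put $Q(X,X')_{ij}=\sum_tR_{ti}R_{tj}X_{ti}X'_{tj}/N_{ij}$. Jensen's inequality and the Gaussian rotation to $(X\pm X')/\sqrt2$ give
$$\mathbb E\|PE_u\|\le2\,\mathbb E\|PQ(X,X')\|.$$
Define matrices $V_i$ by $(V_i)_{tj}=R_{ti}R_{tj}X'_{tj}/N_{ij}$. Given $X'$, the variable $y^\top Qx$ is centered Gaussian with variance at most $\max_i\|V_i\|^2$, for unit $x,y$. A net gives
$$\mathbb E\|PQ\|\le C\|P\|\sqrt d\;\mathbb E\max_i\|V_i\|.$$
The entries of $V_ix$ are independent centered Gaussians. Their variances sum to at most $8/n$, and each is at most $64/n^2$. Concentration and another net give
$$\mathbb E\max_i\|V_i\|\lesssim n^{-1/2}+\sqrt{b+\log a}\,/n\lesssim n^{-1/2},$$
which proves (7).

Apply (7) with $P=I_a$, with $P=E_1^\top$ for the second batch, and with $b$ orthonormal rows whose span contains the range of $\Theta$. With probability at least $1-\alpha/2$, all unit $x$ then satisfy
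$$\big|\langle Y_1x,Y_2x\rangle-|\Theta x|^2\big|\le C\tau|\Theta x|+C\tau^2.$$
Thus the symmetric part of $Y_1^\top Y_2$ lies between $\frac12\Theta^\top\Theta-C'\tau^2I$ and $2\Theta^\top\Theta+C'\tau^2I$. Rejecting when its $(r+1)$st eigenvalue exceeds $C'\tau^2$ gives the required test. ∎

## D Lower Bounds

It suffices to construct priors giving mass at least $0.9$ to the null and alternative, respectively, whose data laws are within total variation distance $0.2$.

### D.1 Two Lemmas

**Lemma 2 (Moment matching).** *Let $K\ge1$ be an integer, $w\in(0,1)$ and $\delta=\min\{1/2,\log(1/w)/(3K)\}$. There are laws $\mu_0,\mu_1$ on $[-1,1]$ with equal moments through order $2K$, such that $\mu_0\{0\}\ge w$ and $\mu_1\{|\eta|\ge\delta\}=1$.*

*Proof.* Interpolate at the $K+1$ Chebyshev extrema $y_i$ of $[\delta^2,1]$. For $\deg P\le K$, this gives $P(0)=\sum_i\omega_iP(y_i)$. The weights alternate in sign, so
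$$\sum_i|\omega_i|=T_K\Big(\frac{1+\delta^2}{1-\delta^2}\Big)\le\Big(\frac{1+\delta}{1-\delta}\Big)^K\le\frac1w.$$
Move the negative weights to the left side and normalize. This produces two laws for $y$ with equal moments through order $K$. Take $\eta=\pm\sqrt y$ with a fair sign. ∎

**Lemma 3 (One hidden direction under arbitrary masks).** *Let $x,y$ be possibly dependent unit vectors, uniform in fixed subspaces of dimensions $a',b'$. Let $z$ be independent of them. Given $(x,y,z)$, draw centered Gaussian rows with identity diagonal blocks and cross-block $zxy^\top$.*

*Choose $\tau_*>0$ such that $\bar n:=\sqrt{a'b'}/\tau_*^2\ge N\max q_{ij}$. Assume $\tau_*\le1$ or $K\le\bar n$. Suppose two laws for $z$ share their moments below order $K$ and are supported on $|z|\le\epsilon\min(1,\tau_*)/8$, where $\epsilon\le1$. Then the masked data laws satisfy*
$$\mathrm{TV}\le2\Big(\frac{\epsilon}{2\max(1,\tau_*)}\Big)^K.\tag8$$

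*Proof.* Expand the likelihood ratio against $z=0$, averaged over $x,y$, as $\sum_jz^jL_j$. For complete data, Mehler's formula gives
$$L_j=\sum_{k_1+\dots+k_N=j}\mathbb E_{x,y}\prod_tH_{k_t}(x^\top X_{t,A})H_{k_t}(y^\top X_{t,B}),$$
with orthonormal Hermite polynomials $H_l$. The summands are orthogonal. Each has squared norm $\mathbb E(\langle x,x'\rangle\langle y,y'\rangle)^j$, where $(x',y')$ is an independent copy.

Expand each summand in products of Hermite polynomials of individual entries. Masking deletes exactly the products that involve an unobserved entry. In every row with $k_t>0$, a product involves both an $A$-entry and a $B$-entry. It therefore survives with probability at most $\bar q^{\,\#\{t:k_t>0\}}$, where $\bar q=\max q_{ij}$. The sum of these bounds over $(k_t)$ is
$$[\zeta^j]\Big(1+\frac{\bar q\zeta}{1-\zeta}\Big)^N\le\Big(\frac{e(\bar n+j)}j\Big)^j,$$
as one sees by evaluating at $\zeta=j/(\bar n+j)$.

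Also,
$$\mathbb E\langle x,x'\rangle^{2j}=\prod_{i=0}^{j-1}\frac{2i+1}{a'+2i}\le\Big(\frac{2j}{a'+j}\Big)^j,$$
and likewise for $y$. By Cauchy–Schwarz, the masked coefficients satisfy
$$\|L_j\|_2^2\le\Big(2e\,\frac{\bar n+j}{\sqrt{a'b'}+j}\Big)^j.$$

If $\tau_*\le1$, this gives $\|L_j\|_2\le(4/\tau_*)^j$. Otherwise the fraction is at most $\min\{1,\tau_*^{-2}(1+j/\bar n)\}$. Since $K\le\bar n$, we then have $\|L_j\|_2\le4^j\tau_*^{-K}$ for $j\ge K$. Terms with $j<K$ cancel between the two priors. Summing the rest proves (8). ∎

### D.2 Combining Directions

Consider
$$M=M_0+\sum_{l=1}^Lz_lx_ly_l^\top,\qquad\Sigma=\frac14\begin{pmatrix}3I&M\\M^\top&3I\end{pmatrix},$$
where the $z_l$ are i.i.d., independent of everything else, and bounded as in Lemma 3. If $\|M\|\le1$, the spectrum of $\Sigma$ lies in $[1/2,1]$.

Change the laws of the $z_l$ one at a time. At step $l$, condition on $M_0$ and all the other summands. Then $2X$ is a row of Lemma 3 plus an independent Gaussian row with diagonal blocks $2I$ and cross-block $M-z_lx_ly_l^\top$. This addition can be performed after masking, so it cannot increase total variation. Whenever the conditional laws of $x_l,y_l$ satisfy Lemma 3, the total distance is at most $L$ times (8).

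Unless specified otherwise, take
$$\tau_*^2=\min\Big(\sqrt b,\frac{\sqrt{a'b'}}{\kappa n}\Big),\qquad\lambda=\frac{\min(1,\tau_*)}{16},\qquad K=\Big\lceil\frac{\log(20L)}{\log(2\max(1,\tau_*))}\Big\rceil,$$
and draw $\eta_l$ from the laws of Lemma 2. We will have $L\lesssim r+1$ and $\sqrt{a'b'}\gtrsim b$. For large $b$, it follows that $K\le\bar n$ and the total distance is at most $0.1$. Whenever $1\lesssim\log(1/w)\le\Lambda$, we also have
$$\lambda\delta\gtrsim\min\Big\{1,\frac{\log(1/w)\log(1+\tau_*)}\Lambda\Big\}.\tag9$$
The cap $\tau_*\le b^{1/4}$ changes the right side only by a constant factor.

### D.3 Proof of the Lower Bounds in Theorem 3

Fix a sufficiently small constant $\epsilon_0\le1/\kappa$.

**Step 1: $b-r\ge\epsilon_0b$.** Take the left and right directions of all terms, including $M_0$, from two independent Haar orthonormal frames. We use at most $r+\lceil(b-r)/2\rceil$ directions on each side. Each direction is conditionally uniform, with $a'\ge(a-r)/2\gtrsim a$ and $b'\ge(b-r)/2\gtrsim b$.

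For the first term of (1), choose
$$L=\Big\lceil\frac{b-r}2\Big\rceil,\quad K=2,\quad\tau_*^2=\frac{\sqrt{a'b'}}{\max(2,\kappa n)},\quad\epsilon^2=\min\Big(1,\frac{\max(1,\tau_*)^2}{5L}\Big).$$
Compare $z_l=0$ with $z_l=\pm\epsilon\min(1,\tau_*)/8$. Give $M_0$ exactly $r$ singular values of the latter magnitude. The total variation is at most $0.1$, and the alternative has $\rho_r^2\gtrsim\min(b-r,\tau^2)$. This proves the result if $m$ is bounded.

For large $m$, return to the default parameters with $L=m$, $w=1/2$ and $z_l=\lambda\eta_l$. Give $M_0$ exactly $r+\lceil m/4\rceil-m$ singular values equal to $\lambda$. Under $\mu_0$, at least $\lceil m/4\rceil$ amplitudes vanish with probability at least $0.9$, so the null holds. Under $\mu_1$, we have $\rho_r^2\gtrsim m\lambda^2\delta^2$. Since $\ell\asymp1$ here, (9) gives the second term of (1).

**Step 2: reduction when $b-r<\epsilon_0b$.** Now $m=b-r$, $r\ge b/2$, and $b$ is large. We claim that
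$$\Phi\asymp m\min(1,\ell\log(1+\tau)/\Lambda)^2.\tag{10}$$
If $m\le\sqrt{r+1}$, this follows from $\ell\ge\Lambda/2$. If $\tau\ge(r+1)^{1/8}$, both sides have order $m$. In the remaining case, the right side is at least $c(r+1)^{1/4}\min(1,\tau)^2\ge c\tau^2$, which proves (10).

**Step 3: nearly square blocks.** Take $L=\lfloor b/2\rfloor$ Haar orthonormal vectors $y_l\in\mathbb R^b$, and put
$$w=\sqrt{m/b},\qquad S=I-\sum_l(1-\eta_l)y_ly_l^\top.$$
Let $M$ be $\lambda S$ padded with zero rows. Section D.2 applies with $z_l=\lambda(\eta_l-1)$, with $x_l$ equal to $y_l$ padded by zeros, and with $a'=b'\ge b/2$.

Under $\mu_0$, the binomial number of zero $\eta_l$ has mean at least $m/(3\sqrt{\epsilon_0})$. Thus $\operatorname{rank}S\le r$ with probability at least $0.95$. Under $\mu_1$, every singular value of $S$ is at least $\delta$. Since $\log(1/w)\asymp\ell$, (9) gives
$$\rho_*^2\gtrsim m\min(1,\ell\log(1+\tau_1)/\Lambda)^2,\qquad\tau_1^2=b/n.\tag{11}$$
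This is sharp when $a\lesssim b$. We may henceforth assume that $a/b$ exceeds a large constant.

**Step 4: long blocks with $q\ge1/\kappa$.** Reveal the complete data. Keep $S$ from Step 3, and set
$$\bar n=C(N+b),\qquad\tau_*^2=\sqrt{ab}/\bar n,$$
with the corresponding $\lambda$ and $K$. Let $\Gamma$ be $a\times b$ with independent $\mathcal N(0,1/a)$ entries. Generate
$$X_B\sim\mathcal N(0,I),\qquad X_A=\lambda\Gamma SX_B+\mathcal N(0,I),$$
with independent noise. With probability at least $0.95$, the singular values of $\Gamma$ lie in $[1/2,2]$. After rescaling $X$ by $\sqrt{3/4}$, the covariance then has spectrum in $[1/2,1]$. Under $\mu_1$, it has $\rho_r^2\gtrsim m\lambda^2\delta^2$.

Let $\Xi$ be the unscaled $N\times b$ data matrix of $X_B$. With probability at least $0.95$, $\|\Xi\|^2\le\bar n$. Given such a $\Xi$ and given $S$, the $a$ columns of the $A$-data are independent copies of
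$$\Xi g/\sqrt{\bar n}+\mathcal N(0,I-\Xi\Xi^\top/\bar n),\qquad g\sim\mathcal N(0,I+\vartheta S^2),\quad\vartheta=\lambda^2\bar n/a.$$
It therefore suffices to compare $a$ copies of $g$.

Change one $\eta_l$, conditioning on the other amplitudes and directions. Only the orthogonal complement of those directions is informative. It has dimension $b'\ge b/2$, and the rescaled covariance there is
$$I+zy_ly_l^\top,\qquad z=\vartheta(\eta_l^2-1)/(1+\vartheta).$$
The likelihood ratios against $z=0$, averaged over $y_l$, have inner product $\mathbb E(1-zz'\langle y_l,y_l'\rangle^2)^{-a/2}$. Their Taylor coefficients consequently satisfy
$$\|L_j\|_2^2=\prod_{i=0}^{j-1}\frac{a+2i}{2i+2}\cdot\frac{2i+1}{b'+2i}\le(2a/b)^j.$$
The moments of $z$ agree through order $K$, and $|z|\sqrt{2a/b}\le1/(2\max(1,\tau_*))$. Hence (8) again holds with $\epsilon=1$, and the total variation over all steps is at most $0.15$.

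This proves (11) with $\tau_*$ in place of $\tau_1$. If $N\ge b$, then $\tau_*\asymp\tau$. Otherwise $\tau\asymp\tau_*\tau_1$, so
$$\log(1+\tau)\lesssim\log(1+\tau_*)+\log(1+\tau_1).$$
In both cases the larger of the two lower bounds matches (10).

**Step 5: long blocks with arbitrary $q$.** Return to Section D.2. Take $L=C_4b\le a/2$, Haar orthonormal $x_l$, and independent uniform unit vectors $y_l$. For a large integer $C_4$,
$$(C_4/2)I\preceq\sum_ly_ly_l^\top\preceq2C_4I$$
with probability at least $1-2e^{-b}$ (Vershynin, 2018, Theorem 4.6.1).

Set $M_0=0$, $z_l=\lambda\eta_l/\sqrt{3C_4}$ and $w=1-1/(4C_4)$. Replace $M$ by zero if $\|M\|>1$. At each replacement step, this truncation cannot occur when the other $y_l$ obey the upper bound above. It therefore adds at most $2Le^{-b}\le0.1$ to the total variation.

Under $\mu_0$, at most $b/2\le r$ amplitudes are nonzero with probability at least $0.9$. Under $\mu_1$, the identity $M^\top M=\sum_lz_l^2y_ly_l^\top$ gives $\sigma_b(M)\gtrsim\lambda\delta$ with that probability. Here $a'\ge a/2$ and $b'=b$, so (9) and (10) give $\rho_*^2\gtrsim\Phi/\ell^2$. ∎

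## E Related Work

**Minimax testing.** Ramdas et al. (2016) prove a $\sqrt{ab}/N$ lower bound for rank zero with complete data. Butucea & Zgheib (2016) test an identity covariance with missing entries. Carpentier & Verzelen (2019) solve the vector analogue of our problem, testing whether a Gaussian mean has at most $r$ nonzero coordinates. For quantum states, Wang (2026) uses moment matching to obtain a rank-testing lower bound that also contains a squared logarithm.

**Polynomial estimation.** Thépaut & Verzelen (2024) estimate Schatten norms and singular values in additive Gaussian noise, where the scale $(ab)^{1/4}$ appears. Kong & Valiant (2017) estimate covariance spectra from fewer rows than variables. The pairing of polynomial approximation with moment matching goes back to Lepski et al. (1999) and Cai & Low (2011). Our zero count and Lemma 2 follow the approach to support size in Wu & Yang (2019).

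**Proof techniques.** The identity behind (4) is the Segal–Bargmann isometry. Related unbiased estimators of entire functions appear in Koltchinskii & Zhilova (2021). The spiked likelihood ratio in Appendix D.3, Step 4, is studied by Onatski et al. (2013).
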